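\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}

\title{An Elementary Proof of the Rademacher Complexity Bound for Graph Polynomial Convolution Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the bound of Wimalawarne and Suzuki on the transductive Rademacher complexity of graph polynomial convolution networks. The original proof combines a decoupling argument with the Hanson--Wright inequality and Talagrand's concentration inequality. We show that all three can be replaced by the Cauchy--Schwarz inequality and one second moment. Our proof is self-contained and yields a stronger bound. The unspecified universal constant becomes $1$, the $\ell_1$ norms of the powers of the spectrum become $\ell_2$ norms, and either of the two convolution terms in the original bound can be deleted. The argument also covers learned polynomial coefficients and the unclipped ReLU.
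\end{abstract}

\section{Introduction}
In a non-homophilous graph, adjacent nodes often have different labels. Node classification on such graphs benefits from powers of the adjacency matrix \citep{chien} and from using its rows as features \citep{lim}. The model GPCN-LINK of \citet{ws22} does both. The main theoretical result about it, their Theorem~1, bounds its transductive Rademacher complexity in terms of the weights and the spectrum of the normalized adjacency matrix $\tilde A$.

The hard step in that proof is to estimate $\E\sup_g|\langle\epsilon,\tilde A^kg\rangle|$, where $\epsilon$ is a vector of random signs and $g$ ranges over the hidden units of a multilayer perceptron (MLP). Following \citet{ws21}, the proof inserts an independent copy of $\epsilon$ between $\tilde A^k$ and $g$. It controls a quadratic form by the Hanson--Wright inequality and a supremum by Talagrand's concentration inequality, and then integrates the product of the two estimates.

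In this paper, we observe that there is no need to separate $\tilde A^k$ from $g$ probabilistically. Talagrand's inequality leaves a remainder proportional to $\sup_g\|g\|_2$, and by Cauchy--Schwarz this remainder alone already bounds the whole quantity. Only the term $k=0$ is then left, and it is an ordinary MLP. The complete proof, including the contraction lemma needed for that term, is in Appendix~\ref{app}.

\section{Review}
We first fix notation. The graph has $N$ nodes, feature matrix $X\in\R^{N\times q}$, and symmetric normalized adjacency matrix $\tilde A\in\R^{N\times N}$ with eigenvalues $\lambda_1,\dots,\lambda_N$. We write $\|Z\|_\F$ for the Frobenius norm of a matrix $Z$. Scalar functions act entrywise on vectors and matrices.

\subsection{Transductive Rademacher Complexity}
The nodes are divided into $M$ training nodes and $U$ test nodes. Put $Q=1/M+1/U$ and $p_0=MU/(M+U)^2$. Given $p\in[0,1/2]$, let $\epsilon\in\R^N$ have independent entries equal to $1,-1,0$ with probabilities $p,p,1-2p$. The complexity of a nonempty bounded set $\mathcal V\subset\R^N$ \citep{ep} and its symmetric version \citep{os} are
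\[
\mathcal R(\mathcal V,p)=Q\,\E\sup_{v\in\mathcal V}\langle\epsilon,v\rangle,
\qquad
\bar{\mathcal R}(\mathcal V,p)=Q\,\E\sup_{v\in\mathcal V}|\langle\epsilon,v\rangle|.
\]
Clearly $\mathcal R\le\bar{\mathcal R}$. Transductive generalization bounds use the value $p=p_0$.

\subsection{Graph Polynomial Convolution Models}
Let $\sigma:\R\to\R$ be $1$-Lipschitz with $\sigma(0)=0$, let $T,L\ge1$, and fix $\mu\in[0,1]$. The models begin with $T$ feature layers,
\[
X_0=X,\qquad X_{l+1}=\sigma(X_lW_l)\quad(0\le l<T),
\]
ending in $X_T\in\R^{N\times h}$. With further weights $W_T\in\R^{h\times h}$, $W_A\in\R^{N\times h}$ and $W_{T+1}\in\R^{h\times1}$, the vector of node scores is
\begin{equation}\label{model}
f=\mu\sum_{k=0}^L\theta_k\tilde A^kX_TW_T^kW_{T+1}+(1-\mu)\tilde AW_AW_{T+1}.
\end{equation}
GPCN-LINK fixes a scale $\gamma\ge0$ and takes $\theta_k=a_k$, where
\begin{equation}\label{coef}
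a_0=1,\qquad a_k=L\gamma^k\quad(1\le k<L),\qquad a_L=\gamma^L.
\end{equation}
AGPCN-LINK learns the coefficients $\theta_k$. The models GPCN and AGPCN are the cases $\mu=1$.

\section{Proposed Method}
We let the graph act on the random signs instead of on the hidden units. If every hidden unit $g$, that is, every column of $X_T$, has length at most $D$, then
\[
|\langle\epsilon,\tilde A^kg\rangle|=|\langle\tilde A^k\epsilon,g\rangle|\le D\,\|\tilde A^k\epsilon\|_2 .
\]
The right side does not involve the weights, so the supremum over them disappears. Its mean is controlled by a second moment: since $\E[\epsilon\epsilon^\top]=2pI$, every fixed matrix $Z$ with $N$ rows satisfies
\begin{equation}\label{moment}
\E\|Z^\top\epsilon\|_\infty\le\E\|Z^\top\epsilon\|_2\le\big(\E\|Z^\top\epsilon\|_2^2\big)^{1/2}=\sqrt{2p}\,\|Z\|_\F .
\end{equation}
We use \eqref{moment} with $Z=\tilde A^k$ for the convolutions of order $k\ge1$ and with $Z=\tilde A$ for the last term of \eqref{model}. For $k=0$ the same step would cost a factor $\|I\|_\F=\sqrt N$. There we first remove the feature layers by contraction and then use \eqref{moment} with $Z=X$.

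\section{Theoretical Analysis}
Call the weights \emph{admissible} if every column of $W_l$ has $\ell_1$ norm at most $B_l$ for $0\le l\le T+1$, and every column of $W_A$ has $\ell_1$ norm at most $B_A$. Let $\mathcal F_{\mu,\gamma}\subset\R^N$ be the set of scores \eqref{model} with admissible weights and coefficients \eqref{coef}. Put
\[
\beta=\prod_{l=0}^{T-1}B_l,\qquad P=\sum_{k=1}^La_kB_T^k\sum_{j=1}^N|\lambda_j|^k .
\]
In this notation, Theorem~1 of \citet{ws22} asserts that if $|\sigma|\le R$ and $D=\sqrt NR$, then for a universal constant $C'$,
\begin{equation}\label{old}
\begin{split}
Q^{-1}\bar{\mathcal R}(\mathcal F_{\mu,\gamma},p_0)\le{}&C'B_{T+1}\,\mu\Big[2^T\beta\sqrt{2p_0}\,(1+P)\|X\|_\F+PD\Big]\\
&+(1-\mu)\,2^{5/2}B_{T+1}B_A\sqrt{p_0}\sum_{j=1}^N|\lambda_j| .
\end{split}
\end{equation}
We prove the following two theorems.

\begin{theorem}[GPCN-LINK]\label{t1}
Suppose that $|\sigma|\le R$, and let $D=\sqrt NR$. For every $p\in[0,1/2]$,
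\begin{equation}\label{new}
Q^{-1}\bar{\mathcal R}(\mathcal F_{\mu,\gamma},p)\le\sqrt{2p}\,B_{T+1}\bigg[\mu a_02^T\beta\|X\|_\F+\mu D\sum_{k=1}^La_kB_T^k\|\tilde A^k\|_\F+(1-\mu)B_A\|\tilde A\|_\F\bigg].
\end{equation}
In particular, \eqref{old} holds with $C'=1$.
\end{theorem}

\begin{theorem}[AGPCN-LINK and unbounded activations]\label{t2}
Let $a_0,\dots,a_L\ge0$ be arbitrary. Then \eqref{new} also holds for the class of all scores \eqref{model} with admissible weights and $|\theta_k|\le a_k$. For this class and for $\mathcal F_{\mu,\gamma}$, one may take $D=\beta\|X\|_\F$ in \eqref{new}, whether or not $\sigma$ is bounded. In particular, \eqref{old} holds with $C'=1$ and without the term $PD$.
\end{theorem}

Thus either of the two terms containing $P$ in \eqref{old} suffices without the other. Moreover, $\|\tilde A^k\|_\F=(\sum_j\lambda_j^{2k})^{1/2}$ can be smaller than $\sum_j|\lambda_j|^k$ by a factor of up to $\sqrt N$. Three remarks relate these statements to the printed ones.

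\paragraph{The class being bounded.}
We have stated \eqref{old} as in the last line of the original proof, which treats the scores before the softmax, at $p=p_0$, with one feature layer for each factor of $\beta$. Output nonlinearities are covered by Lemma~\ref{contr} below. A $1$-Lipschitz output map, such as the logistic function (the two-class softmax), does not increase $\mathcal R$. Applying $\sigma$ to the output at most doubles $\bar{\mathcal R}$, so \eqref{new} still gives \eqref{old}, with $C'=2$ and the same last term. The printed theorem names on its left side the intermediate class of activated columns of the polynomial layer. Those columns are scores with $\mu=B_{T+1}=1$ and $W_{T+1}$ a coordinate vector, so that class is bounded as well.

\paragraph{The coefficients.}
The polynomial model is motivated by $L$ residual steps $Z\mapsto Z+\gamma\tilde AZW_T$. Expanding these steps gives the coefficients $\binom Lk\gamma^k$, which differ from \eqref{coef} when $L\ge4$ and $\gamma>0$. Theorem~\ref{t2} covers both choices.

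\paragraph{The adaptive bound.}
Our Theorem~\ref{t2} with $a_k=|\theta_k|$ gives Theorem~2 of \citet{ws22} once that statement is normalized like \eqref{old}: with $Q^{-1}$ on the left, absolute values on the $\theta_k$, and one factor $\beta$ where two are printed. The second factor is a misprint. Indeed, for $T=\mu=1$, $\theta=(1,0,\dots,0)$, $X\ne0$ and a clipped ReLU, the complexity is linear in small $B_0$, whereas the printed bound is quadratic.

\section{Related Methods}
The only earlier proof of \eqref{old} that we know is the original one, whose concentration argument comes from the analysis of AdaGPR \citep{ws21}. We keep its division of the score into a feature term, convolution terms and an adjacency term, and we treat the first and last of these in essentially the same way. The simplification lies in the convolution terms.

The tools we use are classical. Bounding the complexity of vectors $Z\alpha$, with $Z$ fixed and $\|\alpha\|_2$ bounded, through the spectrum of $Z$ is the ``unlabeled-labeled representation'' method of \citet[Section~5]{ep}. It is the closest precedent for our argument. Our contribution is to notice that it applies with $\alpha$ a hidden unit, and that the result is already stronger than \eqref{old}. Removing $\ell_1$-constrained layers one at a time goes back to \citet{bm}, and \citet{os} carried it out in the transductive setting. Lemma~\ref{contr} is the contraction principle of \citet[Theorem~4.12]{lt}. We give the standard coordinatewise proof, as in \citet{mz}; see \citet[Lemma~5]{ep} for the transductive version.

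Other complexity bounds for graph networks concern different classes. In \citet{os} the graph acts before the MLP, and \citet{pasa} apply a polynomial filter to the raw features. \citet{esser} bound deep graph convolution networks through the row sums of the propagation matrix. \citet{mart} bound the Gaussian complexity of nonlinear spectral networks by propagating a norm through the layers, as we do for the second choice of $D$. They apply that estimate to the entire output, which here would lose the factor $\sqrt N$ at order $k=0$.

\section{Conclusions and Future Research}
The complexity bound for graph polynomial convolution models follows from H\"older's inequality, a second moment and contraction. No decoupling or concentration inequality is needed, and omitting them improves the bound. It would be interesting to determine for which graphs the dependence on $\|\tilde A^k\|_\F$ in \eqref{new} is sharp.

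\section{Societal Impacts and Limitations}
This work is theoretical and introduces no new model or data. Like the original theorem, our results concern a scalar output and are upper bounds that may be numerically large. The proof uses the linearity of the convolution layers, and we make no claim about models such as AdaGPR that alternate convolutions with activations.

\appendix
\section{Proof of Theoretical Results}\label{app}

\begin{lemma}[Contraction]\label{contr}
Let $\mathcal V\subset\R^N$ be nonempty and bounded, and let $\phi:\R\to\R$ be $1$-Lipschitz. Then $\mathcal R(\phi(\mathcal V),p)\le\mathcal R(\mathcal V,p)$. If $0\in\mathcal V$ and $\phi(0)=0$, then also $\bar{\mathcal R}(\phi(\mathcal V),p)\le2\bar{\mathcal R}(\mathcal V,p)$.
\end{lemma}

\begin{proof}
We remove $\phi$ from one coordinate $n$ at a time. Condition on the other signs, and let $b(v)$ be the contribution of the other coordinates to the inner product. By the Lipschitz property, and then by the symmetry between $v$ and $v'$,
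\begin{align*}
\sup_v\,[b(v)+\phi(v_n)]+\sup_{v'}\,[b(v')-\phi(v'_n)]
&\le\sup_{v,v'}\,[b(v)+b(v')+|v_n-v'_n|]\\
&=\sup_v\,[b(v)+v_n]+\sup_{v'}\,[b(v')-v'_n].
\end{align*}
The values $\epsilon_n=\pm1$ are equally likely, and nothing changes when $\epsilon_n=0$. So replacing $\phi(v_n)$ by $v_n$ does not decrease the expected supremum, which proves the first claim.

If $0\in\phi(\mathcal V)$, the two variables $\sup_v\langle\pm\epsilon,\phi(v)\rangle$ are nonnegative, so their maximum is at most their sum. They have the same mean. Hence $\bar{\mathcal R}(\phi(\mathcal V),p)\le2\mathcal R(\phi(\mathcal V),p)$, and the second claim follows from the first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
All suprema are over admissible weights. If the columns of a matrix $W$ have $\ell_1$ norm at most $B$, then $\|Wu\|_1\le B\|u\|_1$. Hence $\|W_T^kW_{T+1}\|_1\le B_T^kB_{T+1}$ and $\|W_AW_{T+1}\|_1\le B_AB_{T+1}$. Since $|\theta_k|\le a_k$, H\"older's inequality applied to each term of \eqref{model} gives
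\begin{equation}\label{split}
\sup|\langle\epsilon,f\rangle|\le B_{T+1}\bigg[\mu\sum_{k=0}^La_kB_T^k\sup\|X_T^\top\tilde A^k\epsilon\|_\infty+(1-\mu)B_A\|\tilde A\epsilon\|_\infty\bigg].
\end{equation}
We bound the mean of each term. For the last one, \eqref{moment} gives $\E\|\tilde A\epsilon\|_\infty\le\sqrt{2p}\,\|\tilde A\|_\F$.

\emph{The terms $k\ge1$.} Every column of $X_T$ has Euclidean length at most $D$, because $|\sigma|\le R$. By Cauchy--Schwarz and \eqref{moment},
\[
\E\sup\|X_T^\top\tilde A^k\epsilon\|_\infty\le D\,\E\|\tilde A^k\epsilon\|_2\le\sqrt{2p}\,D\|\tilde A^k\|_\F .
\]

\emph{The term $k=0$.} Put $m_l=\E\sup\|X_l^\top\epsilon\|_\infty$, so that $m_0\le\sqrt{2p}\,\|X\|_\F$ by \eqref{moment}. For $l<T$, each column of $X_{l+1}$ has the form $\sigma(X_lu)$ with $\|u\|_1\le B_l$. As $X_l$ and $u$ vary, the vectors $X_lu$ form a bounded set containing $0$. By Lemma~\ref{contr} and H\"older's inequality,
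\[
m_{l+1}\le2\,\E\sup_{X_l,\ \|u\|_1\le B_l}|\langle\epsilon,X_lu\rangle|\le2B_lm_l .
\]
Thus $m_T\le\sqrt{2p}\,2^T\beta\|X\|_\F$.

Taking expectations in \eqref{split} now proves \eqref{new}. To deduce \eqref{old} with $C'=1$, set $p=p_0$ and use
\[
\|\tilde A^k\|_\F=\Big(\sum_j\lambda_j^{2k}\Big)^{1/2}\le\sum_j|\lambda_j|^k,
\]
together with $1\le1+P$ in the first term of \eqref{new}, $\sqrt{2p_0}\le1$ in the second, and $\sqrt2\le2^{5/2}$ in the third.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
The proof of \eqref{new} used the coefficients only through $|\theta_k|\le a_k$, which gives the first claim. It used the boundedness of $\sigma$ only to bound the lengths of the columns of $X_T$. Let $d_l$ be the largest Euclidean length of a column of $X_l$. Since $|\sigma(t)|\le|t|$, the triangle inequality gives $\|\sigma(X_lu)\|_2\le\|X_lu\|_2\le\|u\|_1d_l$. Hence $d_{l+1}\le B_ld_l$ and $d_T\le\beta\|X\|_\F$, which gives the second claim. With $D=\beta\|X\|_\F$ and the coefficients \eqref{coef}, the first two terms in the bracket of \eqref{new} sum to at most
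\[
\mu\beta\|X\|_\F(2^T+P)\le\mu\,2^T\beta(1+P)\|X\|_\F,
\]
which gives the last claim.
\end{proof}

\end{document}
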